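\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\sign}{sign}

\title{Provably Tuned Learning Rates by Counting Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size of gradient descent can be learned from a sample of related optimization tasks. The main result of Sharma (2025) is that $\tilde O(H^3/\epsilon^2)$ tasks suffice for piecewise-polynomial objectives, where $H$ is the iteration budget and $\tilde O$ hides all quantities except $H$ and $\epsilon$. We give a proof that consists of one degree bound and one count of the roots of univariate polynomials, followed by the textbook uniform convergence theorem. The proof also corrects the result. The hidden factor was stated to be $\log(pd\Delta)$, for $p$ boundaries, dimension $d$ and degree $\Delta$. We obtain this factor whenever the number of pieces is polynomial in $pd\Delta$, and we show by a counterexample that it is false in general. The same approach covers learning-rate schedules, initialization and momentum. For Pfaffian objectives it gives a shorter proof of a stronger bound.
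\end{abstract}

\section{Introduction}

A practitioner who runs gradient descent on many similar tasks can try step sizes on a few of them and keep the one that converges fastest. This is justified if the average running time on the sample is close to its expectation for all step sizes at once. Gupta and Roughgarden \cite{GR17} bounded the sample size needed for smooth convex objectives with guaranteed progress. Sharma \cite{Sha25} replaced these assumptions by algebraic ones, which allow non-convex and non-smooth objectives.

Sharma's proof maintains, iteration by iteration, a partition of the step sizes into intervals on which the current iterate is a polynomial. An amortized recurrence then merges the intervals on which the algorithm stops in different rounds. Is this bookkeeping necessary?

We show that it is not. Once we prescribe which piece of the objective is used at each step, the iterate is a single polynomial on the whole line. We list the polynomials whose signs the algorithm could ever inspect, and count their roots once. Our results are as follows.

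\begin{itemize}
\item We prove the bound of \cite{Sha25} for polynomial objectives, exactly as stated there, in a few lines (Theorem~\ref{thm:poly}).
\item We prove the main $\tilde O(H^3/\epsilon^2)$ bound for all piecewise-polynomial objectives (Theorem~\ref{thm:main} and Corollary~\ref{cor:noK}). With $K$ pieces the pseudo-dimension is $O(H\log(2K\Delta)+\log(p+1))$, in any dimension. Iterates are allowed to land on boundaries.
\item For Pfaffian objectives we lower the leading term of the pseudo-dimension bound from $q^2d^2H^2$ to $q^2H^2$ (Theorem~\ref{thm:pfaff}).
\item We prove the $\tilde O(H^4/\epsilon^2)$ bound for schedules, and the bounds for initialization and momentum, as one statement (Theorem~\ref{thm:multi}).
\item We do \emph{not} prove the explicit factor $\log(pd\Delta)$ of \cite[Theorems 3.2 and 4.1]{Sha25} for an unrestricted number of pieces, because in that generality both statements are false (Theorem~\ref{thm:lower}). The counterexample is independent of our upper bound proofs.
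\end{itemize}

\subsection{Related work}

The closest work is \cite{Sha25}. Our theorem numbers and comments refer to its arXiv version of December 2025; we have not compared it with the proceedings version. Prasad and Sharma \cite{PS26} use a similar round-by-round partition for a primal-dual method. Sharma \cite{Sha26} gives lower bounds for two-dimensional objectives: fat-shattering dimension $\Omega(H\log k)$ for one step size, with $O(H+k)$ boundaries, and $\Omega(H^2)$ for schedules. These are consistent with \cite{Sha25}, whose bounds we confirm in every fixed dimension.

Our tools are classical. Unrolling an algorithm into the tree of its polynomial tests is the idea of Goldberg and Jerrum \cite{GJ95}. Its refinement in \cite{BIW22} is used in \cite{Sha25} for multiple hyperparameters. Lemma~\ref{lem:count} is the standard one-parameter count in data-driven algorithm design \cite{GR17,Bal20}, and we include its proof. Treating intermediate values as extra unknowns in Khovanskii's theorem follows Karpinski and Macintyre \cite{KM97}. Our counterexample is a form of bit extraction. That technique, and the layerwise count behind the last bound in Corollary~\ref{cor:noK}, appear in \cite{BMM98}.

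\section{Notation and preliminaries}

An instance is a pair $(x,f)$ with $x\in\R^d$ and $f:\R^d\to\R$, and $\Pi$ is a set of instances. Fix a budget $H$ and a threshold $\theta>0$. For a step size $\eta\in\cP\subset\R_{\ge0}$, gradient descent computes
\[
x_1=x,\qquad x_{i+1}=x_i-\eta\nabla f(x_i),
\]
and stops at the first $i\le H$ with $\|\nabla f(x_i)\|<\theta$. The cost $\ell_\eta(x,f)$ is this $i$, or $H$ if there is none. Let $\cL=\{\ell_\eta\mid\eta\in\cP\}$. Signs take values in $\{-,0,+\}$. We use the usual notion of a piecewise polynomial (see \cite{BNS25,NN26}).

\begin{definition}
A function $f$ is \emph{$(K,p,\Delta)$-piecewise polynomial} if there are polynomials $h_1,\dots,h_p$ (boundaries) and $P_1,\dots,P_K$ (pieces) of degree at most $\Delta\ge1$ such that $f(z)=P_{k(z)}(z)$, where the index $k(z)$ depends only on the signs of $h_1(z),\dots,h_p(z)$.
\end{definition}

\noindent The algorithm uses $\nabla P_{k(z)}(z)$ for $\nabla f(z)$. This is the true gradient off the boundaries, and it is also defined on them.

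\paragraph{Learning theory background.}
Instances $\pi_1,\dots,\pi_s$ are \emph{shattered} if there are thresholds $r_1,\dots,r_s$ for which the vector $(\mathbf 1[\ell_\eta(\pi_j)\ge r_j])_{j\le s}$ takes all $2^s$ values as $\eta$ ranges over $\cP$. The largest such $s$ is the pseudo-dimension $\Pdim(\cL)$. The only external result in our proof of the main theorem is the following, which \cite{Sha25} also uses. The usual measurability conventions apply.

\begin{theorem}[\cite{AB99,LLS01}]\label{thm:uc}
Let $\cL$ be a class of $[0,H]$-valued functions with $\Pdim(\cL)\le V$. For every distribution $\cD$, a sample of size
\[
m=O\Big(\frac{H^2}{\epsilon^2}\Big(V+\log\frac1\delta\Big)\Big)
\]
gives $(\epsilon,\delta)$-uniform convergence: with probability at least $1-\delta$, every function in $\cL$ has sample mean within $\epsilon$ of its expectation.
\end{theorem}

\begin{lemma}\label{lem:count}
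Suppose each instance has finitely many continuous functions of $\eta\in\R$, called \emph{tests}, whose signs determine its cost for $\eta\in\cP$. Suppose that those of its tests which are not identically zero have at most $N\ge1$ roots in total. Then $\Pdim(\cL)\le2\log_2(3N)$.
\end{lemma}

\begin{proof}
The roots belonging to $s$ instances cut $\R$ into at most $2sN+1$ points and open intervals, on each of which all their tests have constant sign. So shattering requires $2^s\le 2sN+1\le 3N\cdot2^{s/2}$.
\end{proof}

\section{Sample complexity of tuning the step size by counting roots}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Stated in \cite{Sha25} & Proved here & Result\\
\midrule
Polynomial & $H\log\Delta$ & $H\log\Delta$ & Thm.~\ref{thm:poly}\\
Piecewise polynomial & $H\log(pd\Delta)$ $^\dagger$ & $H\log(2K\Delta)+\log(p+1)$ & Thm.~\ref{thm:main}\\
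Pfaffian & $q^2d^2H^2+qdH\log(\Delta+M)$ & $q^2H^2+(q+d)H\log(2\Delta+2M)$ & Thm.~\ref{thm:pfaff}\\
Schedule, piecewise & $H^2\log(pd\Delta)$ $^\dagger$ & $H^2\log(2K\Delta)+H\log(p+1)$ & Thm.~\ref{thm:multi}\\
\bottomrule
\end{tabular}
\caption{Pseudo-dimension bounds, up to constant factors. Those marked $\dagger$ hold when $K\le(pd\Delta)^{O(1)}$ and fail in general.}
\label{tab:summary}
\end{table}

By Theorem~\ref{thm:uc} and Lemma~\ref{lem:count}, it is enough to fix one instance, name its tests, and count their roots. Table~\ref{tab:summary} lists the resulting bounds.

\subsection{Polynomial and piecewise polynomial functions}

We need one fact about degrees. If $X:\R\to\R^d$ has polynomial coordinates of degree at most $D\ge1$, and $P$ has degree at most $\Delta$, then
\begin{equation}\label{eq:deg}
\deg\big(X(\eta)-\eta\nabla P(X(\eta))\big)\le\max\{D,\,1+(\Delta-1)D\}\le\Delta D.
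\end{equation}

\begin{theorem}\label{thm:poly}
If all objectives in $\Pi$ are polynomials of degree at most $\Delta\ge1$, then $O\big(\frac{H^2}{\epsilon^2}(H\log\Delta+\log\frac1\delta)\big)$ samples from any distribution over $\Pi$ give $(\epsilon,\delta)$-uniform convergence over $\cP$.
\end{theorem}

\begin{proof}
Compute $x_1(\eta),\dots,x_H(\eta)$ without stopping. The signs of the $H$ tests $\|\nabla f(x_i(\eta))\|^2-\theta^2$ determine the cost. By \eqref{eq:deg} these are polynomials of degree at most $2\Delta^H$. Lemma~\ref{lem:count} with $N=2H\Delta^H$ gives $\Pdim(\cL)=O(H\log\Delta)$ for $\Delta\ge2$. For $\Delta=1$ the cost does not depend on $\eta$, so $\Pdim(\cL)=0$.
\end{proof}

\noindent For the main theorem we do the same along every sequence of pieces, whether or not some step size follows it.

\begin{theorem}[Main theorem]\label{thm:main}
If all objectives in $\Pi$ are $(K,p,\Delta)$-piecewise polynomial, then $\Pdim(\cL)=O(H\log(2K\Delta)+\log(p+1))$. Hence
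\[
m=O\Big(\frac{H^2}{\epsilon^2}\Big(H\log(2K\Delta)+\log\frac{p+1}{\delta}\Big)\Big)
\]
samples from any distribution over $\Pi$ give $(\epsilon,\delta)$-uniform convergence over $\cP$.
\end{theorem}

\begin{proof}
Fix $(x,f)$. For words $w$ over the alphabet $[K]$ define
\[
X_\emptyset(\eta)=x,\qquad X_{wk}(\eta)=X_w(\eta)-\eta\nabla P_k(X_w(\eta)).
\]
By \eqref{eq:deg}, $X_w$ is a polynomial map of degree at most $\Delta^{|w|}$. Take as tests
\begin{equation}\label{eq:tests}
h_j(X_w(\eta))\quad\text{and}\quad\|\nabla P_k(X_w(\eta))\|^2-\theta^2\qquad(|w|<H,\ j\in[p],\ k\in[K]).
\end{equation}
Their signs determine the cost. Indeed, a run that has so far used the pieces $w$ is at the point $X_w(\eta)$. The tests of the first kind tell us its next piece $k$, and the test of the second kind tells us whether it stops or moves to $X_{wk}(\eta)$.

There are at most $HK^{H-1}(p+K)\le H(p+1)K^H$ tests, each of degree at most $2\Delta^H$. So Lemma~\ref{lem:count} applies with $N=2H(p+1)(K\Delta)^H$.
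\end{proof}

\noindent When $K\le(pd\Delta)^{O(1)}$, this gives the explicit bound of \cite[Theorem 3.2]{Sha25}. In every case we may take $K\le3^p$, which does not depend on $H$. This proves the $\tilde O(H^3/\epsilon^2)$ bound for the whole class considered there.

Other estimates of $K$ are sometimes better. One comes from Warren's theorem \cite{War68}, in the form given in \cite{GJ95}: any $t\ge n$ polynomials of degree at most $D\ge1$ in $n$ variables realize at most $(8eDt/n)^n$ sign vectors.

\begin{corollary}\label{cor:noK}
For objectives with $p\ge1$ boundaries, degree at most $\Delta$ and any number of pieces,
\[
\Pdim(\cL)=O\big(H\cdot\min\{\,p+\log\Delta,\ \ d\log(2p\Delta),\ \ \log(2p)+H\log\Delta\,\}\big).
\]
\end{corollary}

\begin{proof}
The first bound uses $K\le3^p$. The second uses $K\le3^d$ if $p<d$, and $K\le(8e\Delta p/d)^d$ otherwise. For the third, the tests $h_1(X_w),\dots,h_p(X_w)$ have at most $2p\Delta^H+1$ sign vectors on $\R$, so at most this many letters can be selected after $w$. Discard the other letters at $w$, together with their tests and extensions. The count in Theorem~\ref{thm:main} then holds with $2p\Delta^H+1$ in place of $K$.
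\end{proof}

\subsection{Pfaffian functions}

Smooth functions $f_1,\dots,f_q$ on $\R^d$ form a \emph{Pfaffian chain} of length $q$ and degree $M$ if each partial derivative of each $f_j$ is a polynomial of degree at most $M$ in $z,f_1(z),\dots,f_j(z)$. A \emph{Pfaffian function} of degree $\Delta$ over the chain is a polynomial of degree at most $\Delta$ in $z,f_1(z),\dots,f_q(z)$.

We use Khovanskii's theorem (\cite{Kho91}; see also \cite{GV04}) in the following form. Consider $n$ equations on $\R^n$, given by Pfaffian functions of degree $\beta\ge1$ over a common chain of length $r$ and degree at most $\beta$. They have at most $2^{r^2}\beta^n(2n\beta)^r$ solutions at which the Jacobian is nonsingular.

\begin{theorem}\label{thm:pfaff}
If all objectives in $\Pi$ are Pfaffian of degree $\Delta\ge1$ over chains of length $q$ and degree $M$, then
\[
\Pdim(\cL)=O\big(q^2H^2+(q+d)H\log(2\Delta+2M)\big).
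\]
\end{theorem}

\begin{proof}
Shattering involves finitely many instances and step sizes, so we may assume that $\Pi$ and $\cP$ are finite. For each instance and $i\le H$ let $g_i(\eta)=\|\nabla f(x_i(\eta))\|^2$, computed without stopping. For all $c$ slightly below $\theta^2$, the conditions $g_i<c$ and $g_i<\theta^2$ agree on $\cP$. By Sard's theorem we can choose such a $c$ for which all roots of all the functions $g_i-c$ are simple. These functions are our tests.

The roots of $g_i-c$ correspond bijectively to the solutions $(z_1,\dots,z_i,\eta)\in\R^{di+1}$ of
\[
z_1-x=0,\qquad z_{t+1}-z_t+\eta\nabla f(z_t)=0\quad(t<i),\qquad\|\nabla f(z_i)\|^2-c=0.
\]
These equations have degree at most $\beta=2\Delta+2M$ over the chain $(f_j(z_t))_{t\le i,\,j\le q}$, which has length $qi$ and degree $M$. The Jacobian of the first $di$ equations with respect to $z$ is unit triangular. Eliminating $z$ shows that the full Jacobian determinant at a solution is $g_i'(\eta)\ne0$. So Lemma~\ref{lem:count} applies with
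\[
N=H\,2^{q^2H^2}\beta^{dH+1}(4dH\beta)^{qH}.
\]
The bound follows, since $qH\log(4dH)\le q^2H^2+\log^2(4dH)=q^2H^2+O(dH)$.
\end{proof}

\noindent With Theorem~\ref{thm:uc}, this implies \cite[Theorem 3.3]{Sha25} for all $q\ge1$. Chains of length zero are covered by Theorem~\ref{thm:poly}.

\section{Tuning multiple hyperparameters}

With several hyperparameters the tests stay the same, and Warren's theorem replaces the root count. Consider the iteration
\[
v_1=0,\qquad v_{i+1}=\gamma v_i-\eta_i\nabla f(x_i),\qquad x_{i+1}=x_i+v_{i+1},
\]
with the same stopping rule and cost. The proof below also covers the update $x_{i+1}=x_i+v_i$ used in \cite[Algorithm 2]{Sha25}.

\begin{theorem}\label{thm:multi}
Suppose all objectives are $(K,p,\Delta)$-piecewise polynomial, and on each instance $x_1,\gamma,\eta_1,\dots,\eta_H$ are affine functions of a hyperparameter $a\in\cP\subset\R^n$. Then the class of costs has pseudo-dimension $O\big(nH\log(2K\Delta)+n\log(p+1)\big)$.
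\end{theorem}

\begin{proof}
Let $X_w(a)$ be the iterate obtained by using the pieces $w$. One update takes a degree bound $D\ge1$ for $(x_i,v_i)$ to at most $(\Delta+1)D$. So the cost is determined by the signs of at most $T=H(p+1)K^H$ tests \eqref{eq:tests}, now polynomials in $a$ of degree at most $D_*=2(\Delta+1)^H$. If $s\ge n$ instances are shattered, Warren's theorem gives $2^{s/n}\le8eD_*T\cdot(s/n)$. Hence $s/n=O(\log(D_*T))$.
\end{proof}

\noindent Take $n=H$ for a schedule, $n=1$ for the initialization scale, $n=d$ for the initialization vector, and $n=2$ for step size and momentum. When $K\le(pd\Delta)^{O(1)}$ we obtain Theorems 4.1--4.4 of \cite{Sha25}. For any number of pieces we obtain their dependence on $H$ and $\epsilon$.

\section{The number of pieces cannot be ignored}

The induction for \cite[Theorem 3.2]{Sha25} allows $pd\Delta$ new breakpoints in each existing interval. On such an interval, however, the equation $h_j(x_i(\eta))=0$ can have degree exponential in $i$. We show that this gap cannot be repaired. Our example satisfies the assumption of \cite{Sha25} that iterates avoid the boundaries, and does so for every step size in an interval.

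\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $\theta=1/2$. In each of the following settings there are $s$ piecewise-polynomial instances, with $p=2d$ affine boundaries and degree at most $\Delta$, such that no run meets a boundary and every cost vector in $\{H/2,H\}^s$ is attained on $\cP$.
\begin{enumerate}
\item[(a)] One step size: $\cP=[1,2]$, $H=4n+4$, $d=n^2+n+1$, $\Delta=n+2$ and $s=n^2$.
\item[(b)] Schedules: $\cP=[1,2]^n\times\{1\}^{H-n}$, $H=6n+2$, $d=n^3+n^2+n$, $\Delta=n^2+n+1$ and $s=n^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The run will first store the powers $\eta,\eta^2,\eta^4,\dots,\eta^{2^n}$. It will then read $n$ new bits from $\eta$ in each of $n$ steps.

\emph{Polynomials that read bits.} We define open intervals $I_w$, indexed by words of length at most $n$ over the alphabet $\{-,+\}^n$. Let $I_\emptyset=(1,2)$. For $|w|<n$, cut $I_w$ at a set $Z_w$ of $2^n-1$ points, and label the resulting intervals $I_{wv}$ with $v\in\{-,+\}^n$. For $k\in[n]$ put
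\[
G_{w,k}(\eta)=\pm C\prod_{z\in Z_w}(\eta-z)^{e_z},
\]
where $e_z=1$ if the label $v_k$ changes at $z$, and $e_z=2$ otherwise. Choose the leading sign so that $G_{w,k}$ has sign $v_k$ on each $I_{wv}$, and write $G_w=(G_{w,1},\dots,G_{w,n})$. Pick $\eta_\sigma\in I_\sigma$ for each word $\sigma$ of length $n$. Take $C>0$ so large that $\|G_w(\eta_\sigma)\|\ge1$ whenever $w$ is a proper prefix of $\sigma$.

All coordinates of $G_w$ have the same zero set. By compactness there is $\mu\in(0,1/3)$ such that, for all $w$ and all $\eta\in[1,2]$,
\begin{equation}\label{eq:gap}
\|G_w(\eta)\|\ge1/2\quad\Longrightarrow\quad|G_{w,k}(\eta)|\ge3\mu\ \text{ for every }k.
\end{equation}
Since $\deg G_w<2^{n+1}$, writing exponents in binary gives a polynomial map $Q_w(u_0,\dots,u_n)$, of degree at most one in each variable, with $Q_w(\eta,\eta^2,\eta^4,\dots,\eta^{2^n})=G_w(\eta)$.

\emph{The instances.} Write a point of $\R^d$ as $(u_0,\dots,u_n,y_1,\dots,y_n)$ with $y_r\in\R^n$. The boundaries compare each coordinate with $\mu$ and with $-\mu$. Call a coordinate \emph{blank} if it lies in $[-\mu,\mu]$. For $j\in[n^2]$, the $j$th instance starts at the origin and has objective
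\[
f_j=\begin{cases}
-u_0u_1\cdots u_t&\text{if the first blank coordinate is }u_t,\\
-\langle y_r,Q_w(u)\rangle&\text{if it lies in }y_r,\text{ where }w=(\sign y_1,\dots,\sign y_{r-1}),\\
-u_0&\text{if none is blank and the $j$th entry of $(y_1,\dots,y_n)$ is positive},\\
0&\text{if none is blank and that entry is negative}.
\end{cases}
\]
The signs of the boundaries select the piece, and every piece has degree at most $n+2$.

\emph{The runs.} Let $\eta\in[1,2]$. When the first case applies with $u_t=0$, only the partial derivative in $u_t$ is nonzero. So the first $n+1$ updates set $u_t=\eta u_0\cdots u_{t-1}=\eta^{2^t}$ for $t=0,\dots,n$, with gradient norm at least $1$. When the second case applies with $y_r=0$, the gradient is $-G_w(\eta)$ in the block $y_r$ and zero elsewhere. The run then stops or sets $y_r=\eta G_w(\eta)$, and by \eqref{eq:gap} no entry of this block is blank. In the last two cases the run keeps increasing $u_0$, or stops, respectively. Thus every coordinate of every iterate is zero or has absolute value at least $3\mu$, and no boundary is met.

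For $\eta=\eta_\sigma$, induction on $r$ shows that $w$ is a prefix of $\sigma$, that the run does not stop in the second case, and that $\sign y_r$ is the $r$th letter of $\sigma$. Hence $x_{2n+2}$ has no blank coordinate. The cost on instance $j$ is $2n+2=H/2$ if the $j$th of the $n^2$ signs in $\sigma$ is negative, and $H$ otherwise.

\smallskip
(b) We read the first $n$ step sizes $a_1,\dots,a_n$ in parallel. Use coordinates $u_{t,k}$ for $0\le t\le n$ and $k\in[n]$, in lexicographic order, followed by blocks $y_1,\dots,y_n\in\R^{n^2}$. If the first blank coordinate is $u_{0,k}$, the piece is $-u_{0,k}$. If it is $u_{t,k}$ with $t\ge1$, the piece is $-\sum_l u_{t,l}u_{t-1,l}^2$. The first $2n$ updates then set $u_{t,k}=a_k^{2^t}$, with gradient norm at least $1$.

Each $I_w$ is now a box, starting from $(1,2)^n$. Cut each of its $n$ sides at $2^n-1$ points, so that a letter consists of $n^2$ signs. For side $k$ form $n$ polynomials in $a_k$ as in (a), and multiply each of them by $(a_l-z)^2$ for every cut $z$ of every side $l\ne k$. These $n^2$ polynomials form $G_w$. They have the required signs, the same zero set, and degree below $2^{n+1}$ in each variable. So \eqref{eq:gap} holds on $[1,2]^n$, and $G_w(a)=Q_w(u)$ for a map $Q_w$ of degree at most $n(n+1)$. The other pieces and the analysis are as in (a), except that a reading step sets $y_r=G_w(a)$. The first iterate with no blank coordinate is $x_{3n+1}$.
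\end{proof}

\begin{corollary}
Theorems 3.2 and 4.1 of \cite{Sha25} are false when the number of pieces is unrestricted.
\end{corollary}

\begin{proof}
Let $\cD$ be uniform on the $s$ instances, and take any sample of size at most $s/2$. Some element of $\cP$ has cost $H/2$ on the sampled instances and $H$ on the others. Its sample mean is $H/2$ and its expectation is at least $3H/4$. So $(H/5,1/2)$-uniform convergence needs more than $n^2/2$ samples in (a) and more than $n^3/2$ in (b). As $pd\Delta=n^{O(1)}$, the two theorems assert that $O(n\log n)$ and $O(n^2\log n)$ samples suffice, respectively. This fails for large $n$.
\end{proof}

\begin{remark}[Discontinuity is not the cause]
Let $\phi_+$ be the $C^1$ function that is $0$ up to $\mu$, cubic on $[\mu,2\mu]$, and $1$ afterwards. Put $\phi_-(t)=\phi_+(-t)$ and $\phi_0=1-\phi_+-\phi_-$. For $\tau\in\{-,0,+\}^d$, with $0$ meaning blank, let $P_\tau$ be the corresponding piece of $f_j$. Then $\sum_\tau P_\tau(z)\prod_k\phi_{\tau_k}(z_k)$ is a $C^1$ piecewise polynomial with $4d$ boundaries and degree at most $\Delta+3d$. It agrees with $f_j$ near every iterate, so it has the same runs.
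\end{remark}

\begin{remark}[Large $\epsilon$ is not the cause]
For any sample, the largest gap between expectation and sample mean is at least $HY/2$, where $Y$ is the total variation distance from the empirical distribution to $\cD$. Let $m\ge s\ge2$. A binomial variable with parameters $(m,1/s)$ has mean absolute deviation at least $1/\sqrt2$ times its standard deviation \cite{BK13}, so $\mathbb EY\ge\sqrt{(s-1)/(8m)}$. Cauchy--Schwarz gives $\mathbb EY^2\le(s-1)/(4m)$. By the Paley--Zygmund inequality, the gap is $\Omega(H\sqrt{s/m})$ with probability at least $1/8$.
\end{remark}

\section{Conclusion}

Sample complexity bounds for tuning gradient descent follow from listing the tests that the algorithm may perform and counting their roots. This count also identifies a missing parameter, the number of pieces of the objective. Suppose $p$, $d$ and $\Delta$ are polynomial in $H$. The pseudo-dimension of step-size tuning is then $O(H\log H)$ for polynomially many pieces, while for unrestricted pieces its worst case lies between $\Omega(H^2)$ and $O(H^2\log H)$. Losses of ReLU networks can have exponentially many pieces. Corollary~\ref{cor:noK} applies to them, but we neither prove nor refute the sharper bound claimed for them in \cite[Example 1]{Sha25}.

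\end{document}
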